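\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks,linkcolor={blue},citecolor={blue}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Probability lower bounds for Gaussian norms]{Probability lower bounds for Gaussian norms and the geometry of Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the Banach spaces in which the norm of every Gaussian vector, centered or not, reaches its root mean square with probability bounded away from zero. The condition is an inequality between two unit vectors and their norming functionals. It is self-dual, and it is equivalent both to the same bound for all log-concave vectors and to a Kahane--Khintchine inequality for the fluctuations of the norm. We verify it for all complex interpolation spaces with a Hilbert endpoint. For $L^p$ and the Schatten classes with $1<p<\infty$ we find the optimal lower bound for the probability that a Gaussian norm reaches its mean. For centered Gaussian vectors a lower bound persists in $L^1$, but not in the trace class.
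\end{abstract}

\maketitle

\section{Introduction}

This paper is about estimates of the form
\begin{equation}\label{eq:main}
\P\big(\|G\|\geq(\E\|G\|^2)^{\frac12}\big)\geq c,
\end{equation}
where $G$ is a Gaussian vector in a Banach space $E$ and $c>0$ depends only on $E$. For nonzero centered $G$ in a Hilbert space, Veraar \cite[Proposition 3.5]{Ve} showed that this probability lies between $(2\sqrt3-3)/15$ and $\frac12$. He pointed out that, by a theorem of Kwapie\'n \cite{Kw}, the upper bound needs no assumption on the space. The lower bound does. If $\g$ is standard Gaussian, then for $G=(\g,R)$ in $\ell^\infty_2$ the probability is at most $\P(|\g|>R)$. We will determine the spaces in which \eqref{eq:main} holds for all Gaussian vectors, with arbitrary mean and covariance.

The usual tools for such problems are the estimates
\begin{equation}\label{eq:moment}
\P(\xi>0)\geq\frac{\|\xi\|_1^2}{4\|\xi\|_2^2}\qquad\text{and}\qquad
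\P(\xi>0)\geq(2\sqrt3-3)\frac{\|\xi\|_2^4}{\|\xi\|_4^4}
\end{equation}
for a nonzero centered random variable $\xi$, where $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. Their history and sharp forms can be found in \cite{Ve}. To apply them one has to compare \emph{central} moments of $\|G\|$ or $\|G\|^2$, which the Kahane--Khintchine inequality does not do. Such a comparison is available if a power of the norm is a polynomial, as in $L^p$ with $p$ an even integer (cf.\ \cite{CW,NSV}). For general norms, Paouris and Valettas \cite{PV} proved that deviations below the mean are subgaussian on the scale of the standard deviation. The above example shows that deviations above the mean need not be. Concentration estimates for subspaces of $L^p$ in a suitable position are given in \cite{PV2}.

Call $(x,x^*)\in E\times E^*$ a \emph{norming pair} if $\|x\|=\|x^*\|=\lb x,x^*\rb=1$. We say that a real Banach space $E$ is \emph{$K$-quasisymmetric}, where $K\geq1$, if
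\begin{equation}\label{eq:qs}
1-\lb x,y^*\rb\leq K\big(1-\lb y,x^*\rb\big)
\end{equation}
for all norming pairs $(x,x^*)$ and $(y,y^*)$. Hilbert spaces satisfy this with $K=1$. Conditions of this kind are known in finite dimensions, from Benoist's work on hyperbolic Hilbert geometries \cite{Be}, where the name comes from, from the Monge--Amp\`ere equation \cite{FM}, and from optimization \cite{BBT}.

Our main result, Theorem \ref{thm:main}, states that \eqref{eq:main} holds for all Gaussian vectors if and only if $E$ is quasisymmetric. In that case the fluctuations of the norm of any log-concave vector obey the same moment, tail and small ball estimates as a polynomial of degree $K+1$.

The last section treats concrete spaces. We prove that $[H,Y]_\theta$ is quasisymmetric whenever $H$ is a Hilbert space and $0<\theta<1$. For $L^p$ and the Schatten classes $S^p$ with $1<p<\infty$, we identify the optimal lower bound for $\P(\|G\|\geq\E\|G\|)$ as an infimum over two real parameters. For $p\geq2$ this number is also the optimal constant in \eqref{eq:main}. A real Banach lattice can be renormed to satisfy \eqref{eq:main} if and only if it is superreflexive. For complex lattices and complex Gaussian vectors the condition is finite cotype, whether or not the vectors are required to be centered. We do not characterize the spaces in which \eqref{eq:main} holds for centered real Gaussian vectors only, but we show that $L^1$ is such a space and $S^1$ is not.

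\section{Probability lower bounds}

Banach spaces are real, or regarded as real, unless stated otherwise. Random vectors are strongly measurable. A random vector is \emph{Gaussian}, respectively \emph{log-concave}, if all its images under bounded linear maps into $\R^n$ are. No centering is assumed. The symbols $\g,\g_1,\g_2,\dots$ denote independent standard Gaussian variables. Every Gaussian vector is a limit, in $L^p(\Omega;E)$ for all $p<\infty$, of finite sums $x_0+\sum_j\g_jx_j$. In limit arguments we use that
\begin{equation}\label{eq:limit}
\P(\xi\geq0)\geq\limsup_n\P(\xi_n\geq0)\quad\text{if $\xi_n\to\xi$ in probability.}
\end{equation}
With $\zeta$ a random sign, put
\[\delta(x,y)=\E\|x+\zeta y\|^2-\|x\|^2,\qquad x,y\in E.\]

\begin{theorem}\label{thm:main}
For a Banach space $E$ the following assertions are equivalent.
\begin{enumerate}
\item $E$ is $K$-quasisymmetric for some $K$.
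\item There is a $C$ such that $\delta(x,2y)\leq C\delta(x,y)$ for all $x,y\in E$.
\item There is a $c>0$ such that \eqref{eq:main} holds for all Gaussian vectors in $E$.
\item There is a $c>0$ such that \eqref{eq:main} holds for all log-concave vectors in $E$.
\item There is a $C$ such that for all Gaussian vectors $G$ in $E$ the variable $\xi=\|G\|-\E\|G\|$ satisfies $\|\xi\|_2\leq C\|\xi\|_1$.
\item There is a $c>0$ such that $\P(\|x+\g y\|\geq\E\|x+\g y\|)\geq c$ for all $x,y\in E$.
\end{enumerate}
The constants in these assertions depend only on each other.
\end{theorem}

Together with Lemma \ref{lem:geom} below, this has a consequence that is not visible from \eqref{eq:main} itself.

\begin{corollary}\label{cor:dual}
If \eqref{eq:main} holds for all Gaussian vectors in $E$, then it holds in $E^*$ and in every quotient of $E$, with a constant depending only on $c$. Moreover, $E$ and $E^*$ are uniformly convex.
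\end{corollary}

The next result is the quantitative form of the implications (1)$\Rightarrow$(4) and (1)$\Rightarrow$(5).

\begin{proposition}\label{prop:lc}
Let $E$ be $K$-quasisymmetric and put $d=K+1$. Let $X$ be a log-concave vector in $E$, let $r\geq0$, and let $\xi$ be either $\|X\|-r$ or $\|X\|^2-r^2$. If $\xi$ is not almost surely zero, then
\begin{align}
\|\xi\|_q&\leq(110\,q/p)^d\,\|\xi\|_p, &&1\leq p\leq q<\infty,\label{eq:KK}\\
\P(|\xi|>t\|\xi\|_2)&\leq\exp(-d\,t^{1/d}/28), &&t\geq55^d,\label{eq:tail}\\
\P(|\xi|\leq\e\|\xi\|_2)&\leq C\,d\,\e^{1/d}, &&\e>0,\label{eq:small}
\end{align}
where $C$ is an absolute constant. If $\|X\|$ is not almost surely constant, then
\begin{equation}\label{eq:lcbound}
\P\big(\|X\|>(\E\|X\|^2)^{\frac12}\big)\geq\tfrac14\,220^{-2d}.
\end{equation}
\end{proposition}

The exponential dependence on $K$ in \eqref{eq:lcbound} is necessary, even for centered Gaussian vectors (see Remark \ref{rem:order}). For $\xi=\|X\|-\E\|X\|$, the estimate \eqref{eq:tail} is a two-sided concentration inequality on the scale of the standard deviation. Any estimate of this form gives $\|\xi\|_4\leq C\|\xi\|_2$, and hence (5) by H\"older's inequality. So it can hold for all Gaussian vectors only in quasisymmetric spaces.

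We start with two deterministic lemmas.

\begin{lemma}\label{lem:geom}
Let $E$ be $K$-quasisymmetric and put $d=K+1$. Then
\begin{equation}\label{eq:doubling}
\delta(x,\lambda y)\leq\lambda^d\delta(x,y),\qquad x,y\in E,\ \lambda\geq1.
\end{equation}
Furthermore, $E$ is uniformly convex, and its dual, its closed subspaces and its quotients are $K$-quasisymmetric.
\end{lemma}

\begin{proof}
For $t\in\R$ write $x+ty=a_tx_t$, where $a_t\geq0$ and $(x_t,x_t^*)$ is a norming pair. Let $f(t)=a_t^2$ and $\ell(t)=2a_t\lb y,x_t^*\rb$. Since $(t-s)y=a_tx_t-a_sx_s$,
\[D(t,s):=f(t)-f(s)-\ell(s)(t-s)=(a_t-a_s)^2+2a_sa_t\big(1-\lb x_t,x_s^*\rb\big).\]
Thus $D\geq0$, so that $\ell=f'$ wherever the convex function $f$ is differentiable. By \eqref{eq:qs} we also have $D(s,t)\leq KD(t,s)$. The locally Lipschitz function $g(t)=D(t,0)$ therefore satisfies
\[tg'(t)=D(t,0)+D(0,t)\leq d\,g(t)\]
almost everywhere. It follows that $g(\pm t)/t^d$ is nonincreasing for $t>0$. Since $2\delta(x,ty)=g(t)+g(-t)$, this proves \eqref{eq:doubling}.

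Let $u\neq v$ be unit vectors, and put $x=(u+v)/2$, $y=(u-v)/2$ and $\lambda=2/\|y\|$. Then $\delta(x,\lambda y)\geq\lambda^2\|y\|^2-1=3$, and \eqref{eq:doubling} gives
\[1-\|x\|^2=\delta(x,y)\geq3(\|y\|/2)^d.\]
So $E$ is uniformly convex, and in particular reflexive. The norming pairs of $E^*$ are therefore those of $E$ in reverse order. By reflexivity every norming pair of a quotient lifts to a norming pair of $E$. By the Hahn--Banach theorem every norming pair of a subspace extends to one. In each case \eqref{eq:qs} is inherited.
\end{proof}

The second lemma is a Remez inequality for the norm. We write $|\cdot|$ for Lebesgue measure on a line.

\begin{lemma}\label{lem:remez}
Let $E$ be $K$-quasisymmetric, $d=K+1$ and $r\geq0$. Let $F(x)$ be either $\big|\|x\|-r\big|$ or $\big|\|x\|^2-r^2\big|$. For every segment $I\subset E$ and every measurable $S\subset I$ with $|S|>0$,
\[\sup_IF\leq\Big(\frac{20|I|}{|S|}\Big)^d\sup_SF.\]
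\end{lemma}

\begin{proof}
Let $\eta=\sup_SF$ and $L=4|I|/|S|$. By convexity of the norm, $I\cap\{F\leq\eta\}$ consists of at most two segments. One of them has length at least $|S|/2$. Write it as $\{x+ty:|t|\leq1\}$. Then every point of $I$ has the form $x+ty$ with $|t|\leq L$.

Put $g(t)=\|x+ty\|^2-r^2$ and $b=\max_{[-1,1]}|g|$. Then $\delta(x,y)\leq2b$. For $|t|\geq1$, convexity gives $g(\pm t)\geq g(0)-2b|t|$, and then \eqref{eq:doubling} gives
\[g(t)=2\delta(x,|t|y)+2g(0)-g(-t)\leq4b|t|^d+b+2b|t|.\]
Hence $|g|\leq7bL^d$ on $[-L,L]$. For the second choice of $F$ we have $b\leq\eta$, so $F\leq7L^d\eta$ on $I$.

For the first choice we have $b\leq\eta(2r+\eta)$. If $z\in I$ and $F(z)>\eta$, then $2r+\eta\leq3(\|z\|+r)$. Therefore
\[F(z)=\frac{\big|\|z\|^2-r^2\big|}{\|z\|+r}\leq21L^d\eta.\]
Since $d\geq2$ we have $21\leq5^d$, and the result follows in both cases.
\end{proof}

We pass from this lemma to probability estimates as Nazarov, Sodin and Volberg \cite{NSV} do for polynomials. Their geometric lemma (see also \cite{BN}) states the following. Let $\mu$ be a log-concave probability measure on $\R^n$, let $A$ be closed and let $\lambda>1$. Suppose that $B\subset A$ is a Borel set such that $|I\setminus A|\leq|I|/\lambda$ for every segment $I$ which meets $B$. Then $\mu(B)\leq\mu(A)^\lambda$.

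\begin{proof}[Proof of Proposition \ref{prop:lc}]
Write $|\xi|=F(X)$ with $F$ as in Lemma \ref{lem:remez}. Let $\eta>0$ and $\lambda>1$, and first let $\dim E<\infty$. By Lemma \ref{lem:remez} the geometric lemma applies to $A=\{F\geq\eta\}$ and $B=\{F>(20\lambda)^d\eta\}$. Thus
\[\P(|\xi|>(20\lambda)^d\eta)\leq\P(|\xi|\geq\eta)^\lambda.\]
In general we may assume that $E$ is separable. Choose unit functionals $x_k^*$ with $\|x\|=\sup_k|\lb x,x_k^*\rb|$, and let $N_n=\bigcap_{k\leq n}\ker x_k^*$. The spaces $E/N_n$ are finite-dimensional and $K$-quasisymmetric, and $\|x+N_n\|\to\|x\|$ for every $x$. So the last estimate holds in $E$ by \eqref{eq:limit}. Approximating $\eta$ from above, we obtain
\begin{equation}\label{eq:dilation}
\P(|\xi|>(20\lambda)^d\eta)\leq\P(|\xi|>\eta)^\lambda,\qquad\eta>0,\ \lambda\geq1.
\end{equation}
In particular all moments of $\xi$ are finite.

Take $\eta=e^d\|\xi\|_p$ and put $Z=\frac1{55}(|\xi|/\|\xi\|_p)^{1/d}$. Since $20e<55$, Markov's inequality and \eqref{eq:dilation} give
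\[\P(Z>\lambda)\leq e^{-pd\lambda},\qquad\lambda\geq1.\]
For $p=2$ this implies \eqref{eq:tail}. It also shows that $Z$ is stochastically dominated by $1+W/(pd)$, where $W$ is standard exponential. As $\|W\|_s\leq s$ for $s\geq1$, we get $\|Z\|_{qd}\leq1+q/p\leq2q/p$, which is \eqref{eq:KK}.

In particular $\|\xi\|_2\leq220^d\|\xi\|_1$, and \eqref{eq:lcbound} follows from \eqref{eq:moment} applied to $\|X\|^2-\E\|X\|^2$. The Paley--Zygmund inequality also yields
\[\P(|\xi|>440^{-d}\|\xi\|_2)\geq\P(|\xi|>\tfrac12\|\xi\|_1)\geq440^{-2d}.\]
Take $\eta=\e\|\xi\|_2$ and $\lambda=\e^{-1/d}/8800$. If $\lambda\geq1$, then \eqref{eq:dilation} gives
\[\P(|\xi|\leq\eta)\leq-\log\P(|\xi|>\eta)\leq\frac{2d\log440}{\lambda}.\]
If $\lambda<1$, the right-hand side exceeds one. This proves \eqref{eq:small}.
\end{proof}

The next lemma and Proposition \ref{prop:lines} will also be needed for complex spaces. In this \emph{complex case}, $\zeta$ is uniformly distributed on the unit circle, also in the definition of $\delta$. The variables $\g,\g_j$ are then rotation invariant complex Gaussians with $\E|\g|^2=1$. A \emph{complex Gaussian vector} is an almost surely convergent sum $x_0+\sum_j\g_jx_j$.

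\begin{lemma}\label{lem:line}
In the real or the complex case, suppose that $\delta(x,2y)\leq C\delta(x,y)$ for all $x,y\in E$. Then \eqref{eq:main} holds for all $G=x+\g y$, with $c>0$ depending only on $C$.
\end{lemma}

\begin{proof}
We may assume $C\geq2$. The function $M(s)=\delta(x,sy)$ is nonnegative and convex, and $M(0)=0$. Together with the hypothesis this gives
\[M(\lambda s)\leq\psi(\lambda)M(s)\quad(\lambda,s\geq0),\qquad\text{where }\psi(\lambda)=\lambda+C\lambda^{\log_2C}.\]
Choose $m=m(C)$ with $\E\psi(|\g|/m)\leq1$. Then $\E M(|\g|)\leq M(m)$, that is, $\E\|G\|^2\leq\E\|x+m\zeta y\|^2$. Hence the open convex set of scalars
\[\{z:\|x+zy\|^2<\E\|G\|^2\}\]
misses a point of modulus $m$. It then misses a closed half-line, or half-plane, containing that point. So we can take $c=\P(\Re\g\geq m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:geom} and Proposition \ref{prop:lc} show that (1) implies (2), (4) and (5). Clearly (4) implies (3). Since $\E\|G\|\leq(\E\|G\|^2)^{1/2}$, assertion (6) follows from (3), and by Lemma \ref{lem:line} also from (2). It follows from (5) by \eqref{eq:moment}. It remains to deduce (1) from (6).

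Fix $R>0$ with $\P(|\g|>R)<c$. Let $(x,x^*)$ and $(y,y^*)$ be norming pairs, and put
\[\alpha=\tfrac12(1-\lb y,x^*\rb),\qquad\beta=\tfrac12(1-\lb x,y^*\rb),\qquad
\phi(t)=\Big\|\frac{x+y}2+t\,\frac{y-x}2\Big\|.\]
Testing against $x^*$ gives $\phi(t)\geq1-\alpha(t+1)$, and testing against $y^*$ gives $\phi(t)\geq1+\beta(t-1)$. Since $\alpha\geq0$, these combine to
\[\phi(t)\geq1-\alpha(t+1)+\beta(t-1)_+,\qquad t\in\R.\]
On the other hand $\phi\leq1$ on $[-1,1]$. If $\E\phi(\g/R)>1$, then $\phi(\g/R)$ could reach its mean only on $\{|\g|>R\}$, contrary to (6). Therefore
\[1\geq\E\phi(\g/R)\geq1-\alpha+\beta\,\E(\g/R-1)_+.\]
This is \eqref{eq:qs} with $K=\max\{1,1/\E(\g/R-1)_+\}$.
\end{proof}

By Theorem \ref{thm:main}, Gaussian vectors supported on lines decide whether a lower bound exists. They also determine its optimal value, in any Banach space. The idea of lowering the rank while keeping one expectation fixed comes from the stochastic localization argument of Eldan, Koehler and Zeitouni \cite{EKZ}. We give a variational proof.

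\begin{proposition}\label{prop:lines}
Let $E$ be a Banach space and $1\leq p<\infty$. If
\[\P(\|G\|^p\geq\E\|G\|^p)\geq c\]
holds for all $G=x+\g y$ with $x,y\in E$, then it holds for all Gaussian vectors in $E$. The same is true in the complex case.
\end{proposition}

\begin{proof}
By \eqref{eq:limit} we may assume $\dim E<\infty$. Fix a Hilbert norm $|\cdot|$ on $E$, a number $\e>0$, and a Lipschitz function $\chi:\R\to[0,1]$ equal to one on $[1,\infty)$. Parametrized by mean and covariance, the Gaussian laws with $\E\|G\|^p=1$ form a compact set. On this set the continuous functional
\[J(G)=\E\chi(\|G\|^p)+\e\,\E|G-\E G|^2\]
has a minimizer $G=x_0+\sum_{j=1}^k\g_jx_j$, with $x_1,\dots,x_k$ linearly independent. We claim that $k\leq1$.

Suppose $k\geq2$. After an orthogonal or unitary change of $(\g_j)_{j=1}^k$, we may assume $\E(\g_1\|G\|^p)=0$. In the complex case, multiplying $\g_1$ by a unimodular number, we may also assume $\Re\E(\g_1^2\|G\|^p)=0$. For a small scalar $z$, define $G_z$ by replacing $\g_1$ with $z+\sqrt{1-|z|^2}\,\g_1$. The density of this variable with respect to the law of $\g_1$, at the point $s$, is
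\[1+zs+O(|z|^3)\qquad\text{or}\qquad1+2\Re(\bar zs)+\Re(\bar z^2s^2)+O(|z|^3)\]
in the real and the complex case respectively. The errors are measured in $L^2$ of the law of $\g_1$.

For small $t>0$, let $z$ run through $\{\pm t\}$ in the real case and through $\{\pm t,\pm it\}$ in the complex case. For each of these values $a_z:=\E\|G_z\|^p=1+O(t^3)$. Moreover, the average of the densities is $1+O(t^3)$. The average of $J(a_z^{-1/p}G_z)$ is therefore
\[J(G)-\e t^2|x_1|^2+O(t^3),\]
which contradicts minimality. This proves the claim.

By hypothesis the minimum of $J$ is thus at least $c$. Letting $\e\downarrow0$ and $\chi\downarrow\mathbf 1_{[1,\infty)}$ completes the proof.
\end{proof}

\section{Applications}

Our main source of examples is the class of complex interpolation spaces with one Hilbert endpoint, studied by Pisier \cite{Pi}. Nothing is assumed about the other endpoint.

\begin{theorem}\label{thm:interp}
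Let $(H,Y)$ be an interpolation couple of complex Banach spaces, where $H$ is a Hilbert space, and let $0<\theta<1$. Then $E=[H,Y]_\theta$ is $K$-quasisymmetric with $K=\tan^2(\pi(1+\theta)/4)$.
\end{theorem}

\begin{proof}
We will realize the two sides of \eqref{eq:qs} as values of one nonnegative harmonic function. By \cite[Theorem 4.2.2]{BL} we may assume that $H\cap Y$ is dense in $H$ and in $Y$. Then $E^*=[H^*,Y^*]_\theta$ isometrically \cite[Corollary 4.5.2]{BL}. Real norming functionals are the real parts of complex ones. So let $x_j\in E$ and $x_j^*\in E^*$ have norm one and satisfy $\lb x_j,x_j^*\rb=1$, for $j=1,2$.

Choose functions $f_j^n$ and $g_j^n$ in the unit balls of the Calder\'on spaces $\mathcal F(H,Y)$ and $\mathcal F(H^*,Y^*)$, with $f_j^n(\theta)\to x_j$ and $g_j^n(\theta)\to x_j^*$. By \cite[Lemma 4.2.3]{BL} we can let each $f_j^n$ take values in a finite-dimensional subspace of $H\cap Y$. The functions
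\[u_{jk}^n(z)=\lb f_j^n(z),g_k^n(z)\rb\]
are bounded and continuous on $0\leq\Re z\leq1$, and analytic inside. Their modulus is at most one on the boundary, and hence everywhere. Also $u^n_{jk}(\theta)\to\lb x_j,x_k^*\rb$.

The nonnegative harmonic functions $1-\Re u_{jj}^n$ tend to zero at $\theta$. By the Poisson formula their restrictions to the imaginary axis tend to zero in $L^1_{\rm loc}$. Let $h_j^n(t)\in H$ represent $g_j^n(it)\in H^*$, so that $u^n_{jk}(it)=(f_j^n(it),h_k^n(t))_H$. Since
\[\|f_j^n(it)-h_j^n(t)\|_H^2\leq2\big(1-\Re u^n_{jj}(it)\big),\]
we obtain
\begin{equation}\label{eq:jump}
\big|u_{12}^n(it)-\overline{u_{21}^n(it)}\big|\leq\sum_{j=1}^2\|f_j^n(it)-h_j^n(t)\|_H\longrightarrow0\quad\text{in }L^1_{\rm loc}(\R).
\end{equation}

On the doubled strip $\Sigma=\{|\Re z|<1\}$ define
\[w_n(z)=u_{12}^n(z)\quad(\Re z\geq0),\qquad w_n(z)=\overline{u_{21}^n(-\bar z)}\quad(\Re z<0).\]
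This function is analytic off the imaginary axis, and its jump across the axis is estimated by \eqref{eq:jump}. Hence $\bar\partial w_n\to0$ in the sense of distributions. A subsequence of $(w_n)$ converges weak$^*$ in $L^\infty(\Sigma)$, and by Weyl's lemma its limit $w$ is analytic, with $|w|\leq1$. By the mean value property this subsequence converges pointwise off the axis. Thus $v=1-\Re w$ is a nonnegative harmonic function on $\Sigma$ with
\[v(\theta)=1-\Re\lb x_1,x_2^*\rb,\qquad v(-\theta)=1-\Re\lb x_2,x_1^*\rb.\]
The map $z\mapsto\tan(\pi z/4)$ takes $\Sigma$ conformally onto the unit disc. With $\tau=\tan(\pi\theta/4)$, Harnack's inequality gives
\[v(\theta)\leq\Big(\frac{1+\tau}{1-\tau}\Big)^2v(-\theta)=Kv(-\theta).\qedhere\]
\end{proof}

The $L^p$-spaces of a semifinite von Neumann algebra form an isometric complex interpolation scale (cf.\ \cite{PX}). Interpolating between $L^2$ and $L^1$ or $L^\infty$ we get the following result.

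\begin{corollary}\label{cor:nc}
Let $1<p<\infty$ and $p^*=\max\{p,p/(p-1)\}$. The $L^p$-space of any semifinite von Neumann algebra is $K$-quasisymmetric with $K=\cot^2(\pi/(2p^*))$.
\end{corollary}

In particular, for $1<p<\infty$, Proposition \ref{prop:lc} applies to the $S^p$-norm of every random matrix whose entries are jointly log-concave. The constants do not depend on the size of the matrix, its mean or its covariance.

For Gaussian vectors we can find the best constant. Let
\[\kappa_p=\inf_{a,b\in\R}\P\big(|\g-a|^p+b\g\geq\E|\g-a|^p\big).\]

\begin{theorem}\label{thm:sharp}
Let $1<p<\infty$ and $1\leq r\leq p$. Let $E$ be $S^p$, or a real space $L^p(\mu)$ of dimension at least two. Then $\kappa_p>0$, and every Gaussian vector $G$ in $E$ satisfies
\[\P\big(\|G\|\geq(\E\|G\|^r)^{\frac1r}\big)\geq\kappa_p.\]
The constant $\kappa_p$ is optimal for each such $E$ and $r$.
\end{theorem}

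\begin{proof}
For the inequality it suffices to take $r=p$. In the case of $S^p$ we may restrict ourselves to matrices of finite size, by \eqref{eq:limit}. By Proposition \ref{prop:lines} we may take $G=x+\g y$, with $y\neq0$. Hein\"avaara \cite{He} proved that the real span of two matrices in $S^p$ is isometric to a subspace of an $L^p$-space. So we may assume $x,y\in L^p(\mu)$.

The function $f(u)=\int|x+uy|^p\,d\mu$ is strictly convex and tends to infinity as $|u|\to\infty$. Hence $\{f<\E f(\g)\}$ is an interval $(s,t)$ with $s<0<t$. Let $\eta$ be the centered random variable with values $s$ and $t$. Then $\E f(\eta)=\E f(\g)$. By Fubini's theorem there is a value $a$ of the function $-x/y$ on $\{y\neq0\}$ for which
\[\E|\eta-a|^p\leq\E|\g-a|^p.\]
Choose $b$ such that $g(u)=|u-a|^p+bu$ satisfies $g(s)=g(t)$. This common value is $\E g(\eta)$, which is at most $\E g(\g)$. By strict convexity $g<\E g(\g)$ on $(s,t)$. Therefore
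\[\kappa_p\leq\P(g(\g)\geq\E g(\g))\leq\P(\g\notin(s,t))=\P(\|G\|^p\geq\E\|G\|^p).\]

To prove optimality, note that $E$ contains $\ell^p_2$ isometrically. For arbitrary $a,b\in\R$ and $R\geq1$ consider
\begin{equation}\label{eq:GR}
G_R=\Big(\g-a,\ R+\frac{b\g}{pR^{p-1}}\Big)\in\ell^p_2.
\end{equation}
As $R\to\infty$, the variables $\|G_R\|^p-R^p$ converge pointwise to $|\g-a|^p+b\g$, and they are dominated by a multiple of $1+|\g|^p$. Since $|(1+u)^{r/p}-1|\leq|u|$ for $u\geq-1$, it follows that
\[\frac prR^{p-r}\big(\|G_R\|^r-R^r\big)\longrightarrow|\g-a|^p+b\g\quad\text{in }L^1.\]
By \eqref{eq:limit} no constant larger than $\kappa_p$ is possible. Finally, optimality for $r=1$, Corollary \ref{cor:nc} and Theorem \ref{thm:main} show that $\kappa_p>0$.
\end{proof}

\begin{remark}\label{rem:order}
Let $p\geq2$ and $m_p=\|\g\|_p$. Then
\[\P(\g\geq m_p)\leq\kappa_p\leq2\,\P(\g\geq m_p),\]
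so that $\log(1/\kappa_p)\sim p/(2e)$ as $p\to\infty$. The best constant in \eqref{eq:main} for \emph{centered} Gaussian vectors in $\ell^p$ or $S^p$ lies between the same two bounds. Moreover, $\ell^p$ is $4p$-quasisymmetric. Hence the order $e^{-CK}$ in \eqref{eq:lcbound} cannot be improved.
\end{remark}

\begin{proof}
As in the proof of Hanner's inequality, the function $u\mapsto|u^{1/p}+a|^p+|u^{1/p}-a|^p$ is concave on $[0,\infty)$. Indeed, its derivative is $(1+z)^{p-1}+|1-z|^{p-1}\operatorname{sign}(1-z)$ with $z=|a|u^{-1/p}$, and this is nondecreasing in $z$. By Jensen's inequality, $g(u)=|u-a|^p+bu$ therefore satisfies $2\E g(\g)\leq g(m_p)+g(-m_p)$. So the interval $\{g<\E g(\g)\}$ misses $m_p$ or $-m_p$, which gives the lower bound. The upper bound is the case $a=b=0$. In this case we may replace the constant coordinate in \eqref{eq:GR} by the centered vector $Rm_p^{-1}n^{-1/p}(\g_1,\dots,\g_n)$, whose norm tends to $R$ in $L^p$. By \eqref{eq:limit} the upper bound thus applies to centered vectors too.

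For norming pairs of $\ell^p$ we have $p(1-\lb y,x^*\rb)=\sum_iD(y_i,x_i)$, where
\[D(t,s)=p(p-1)\Big|\int_s^t|u|^{p-2}|t-u|\,du\Big|.\]
The probability density proportional to $|u|^{p-2}$ between $s$ and $t$ is at most $2p/|t-s|$. Under this density the mean of $|t-u|$ is thus at least $|t-s|/(4p)$, while the mean of $|s-u|$ is at most $|t-s|$. So $D(s,t)\leq4pD(t,s)$.
\end{proof}

The estimate \eqref{eq:main} depends on the norm itself: it holds in $\ell^2_2$ and fails in $\ell^\infty_2$. It is therefore natural to ask which spaces satisfy it after a renorming. For lattices there is a complete answer.

\begin{theorem}\label{thm:lattice}
\begin{enumerate}
\item A real Banach lattice has an equivalent norm in which \eqref{eq:main} holds for all Gaussian vectors if and only if it is superreflexive.
\item A complex Banach lattice has an equivalent norm in which \eqref{eq:main} holds for all complex Gaussian vectors if and only if it has finite cotype. The same is true if only centered complex Gaussian vectors are considered.
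\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in (1) follows from Corollary \ref{cor:dual}. For necessity in (2), note that by the Maurey--Pisier theorem (cf.\ \cite[Section 7.3]{HNVW}) a space without finite cotype contains almost isometric copies of every $\ell^\infty_N$, in any equivalent norm. It thus contains almost isometric copies of every finite-dimensional space. Now
\begin{equation}\label{eq:max}
\max\Big\{|\g|,\ R\Big(\frac1n\sum_{j=1}^n|\g_j|^2\Big)^{\frac12}\Big\}
\end{equation}
is the norm of a centered Gaussian vector in a finite-dimensional space. As $n\to\infty$ it tends to $\max\{|\g|,R\}$ in $L^2$. By \eqref{eq:limit} the constant in \eqref{eq:main} would be at most $\P(|\g|>R)$ for every $R$, which is impossible.

We prove sufficiency in both cases at once. By \cite[Section 1.f and Proposition 1.d.8]{LT}, the lattice can be renormed to be $p$-convex and $q$-concave with both constants equal to one. Here $2\leq q<\infty$, with $1<p\leq2$ in case (1) and $p=1$ in case (2). Put $\beta^2=q-1$, and let $\alpha^2=p-1$ in case (1) and $\alpha^2=\frac12$ in case (2). The inequalities of Bonami \cite{Bo} and Weissler \cite{We} give, for scalars $a,b$,
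\[(|a|^2+\alpha^2|b|^2)^{\frac12}\leq\|a+\zeta b\|_p,\qquad\|a+\zeta b\|_q\leq(|a|^2+\beta^2|b|^2)^{\frac12}.\]
Fix $x,y$, and use the lattice functional calculus to define
\[z_s=(|x|^2+s^2|y|^2)^{\frac12},\qquad N(s)=\|z_s\|^2-\|x\|^2.\]
By $p$-convexity and $q$-concavity,
\[\|z_\alpha\|\leq\big\|(\E|x+\zeta y|^p)^{\frac1p}\big\|\leq(\E\|x+\zeta y\|^2)^{\frac12}\leq\big\|(\E|x+\zeta y|^q)^{\frac1q}\big\|\leq\|z_\beta\|.\]
Applying this to $y$ and to $2y$ we find $N(\alpha)\leq\delta(x,y)$ and $\delta(x,2y)\leq N(2\beta)$.

For $\lambda\geq1$ and $a,b\geq0$, differentiation in $b$ shows that
\[(a+\lambda^2b)^{\frac q2}-a^{\frac q2}\leq\lambda^q\big((a+b)^{\frac q2}-a^{\frac q2}\big).\]
Thus $z_s\geq\big(\lambda^{-q}z_{\lambda s}^q+(1-\lambda^{-q})|x|^q\big)^{1/q}$. Using $q$-concavity and the concavity of $u\mapsto u^{2/q}$, we get
\[\|z_s\|^2\geq\lambda^{-q}\|z_{\lambda s}\|^2+(1-\lambda^{-q})\|x\|^2.\]
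This means $N(\lambda s)\leq\lambda^qN(s)$. Hence $\delta(x,2y)\leq(2\beta/\alpha)^q\delta(x,y)$, and Lemma \ref{lem:line} and Proposition \ref{prop:lines} give \eqref{eq:main}.
\end{proof}

We do not know whether every superreflexive Banach space has an equivalent quasisymmetric norm. By Lemma \ref{lem:geom} and Theorem \ref{thm:interp}, a counterexample could not be isomorphic to a subspace of a quotient of any $[H,Y]_\theta$.

Finally we turn to $p=1$ and real Gaussian vectors. Neither $L^1$ nor $S^1$ is quasisymmetric, but for centered vectors the two spaces behave differently.

\begin{proposition}\label{prop:L1}
\begin{enumerate}
\item Let $G$ be a centered Gaussian vector in a real space $L^1(\mu)$. Then $\xi=\|G\|-\E\|G\|$ satisfies $\|\xi\|_q\leq C_q\|\xi\|_2$ for $2\leq q<\infty$, where $C_q$ depends only on $q$. Moreover, \eqref{eq:main} holds with an absolute constant $c>0$.
\item There is no $c>0$ for which \eqref{eq:main} holds for all centered Gaussian vectors in $S^1$.
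\end{enumerate}
\end{proposition}

\begin{proof}
(1). For the moment estimate we may assume that $G$ is a finite Gaussian sum of simple functions. Then we can write
\[\|G\|=\sum_iw_i|b_i(1)|,\qquad b_i(t)=\lb v_i,B(t)\rb,\]
where the sum is finite, $w_i>0$, the $v_i$ are unit vectors in $\R^n$, and $B$ is a standard Brownian motion in $\R^n$. Put $T=\sum_{i,j}w_iw_j\lb v_i,v_j\rb^2$. The projection of $\xi$ onto the second Wiener chaos is $(2\pi)^{-1/2}\sum_iw_i(b_i(1)^2-1)$. Hence $\|\xi\|_2^2\geq T/\pi$.

Let $(\mathcal F_t)$ be the filtration of $B$ and let $m_i(t)=\E(\operatorname{sign}b_i(1)\,|\,\mathcal F_t)$. This martingale starts at zero, is bounded by one, and has the form $\int_0^th_i\,db_i$. By the Clark--Ocone formula,
\[\xi=\int_0^1\lb V(t),dB(t)\rb,\qquad\text{where }V(t)=\sum_iw_im_i(t)v_i.\]
The $\R^n$-valued martingale $V$ starts at zero, and its quadratic variation satisfies
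\[[V]_1=\sum_{i,j}w_iw_j\lb v_i,v_j\rb^2\int_0^1h_ih_j\,dt\leq\sum_{i,j}w_iw_j\lb v_i,v_j\rb^2\,[m_i]_1.\]
Here we used $2h_ih_j\leq h_i^2+h_j^2$. We now apply the Burkholder--Davis--Gundy inequalities three times; their constants do not depend on $n$. First, $\|[m_i]_1\|_{q/2}\leq C_q$, and so $\|[V]_1\|_{q/2}\leq C_qT$. Second, $\big\|\sup_t|V(t)|\big\|_q\leq C_q\sqrt T$. Third, $\|\xi\|_q\leq C_q\sqrt T$. Since $T\leq\pi\|\xi\|_2^2$, the moment estimate follows.

Now let $G\neq0$ be any centered Gaussian vector in $L^1(\mu)$. Put $a=\E\|G\|$, $\sigma=\|\xi\|_2$ and $\eta=\|G\|^2-\E\|G\|^2$. Note that $\|G\|^2-a^2=\xi(\|G\|+a)$. By the moment estimate and the Kahane--Khintchine inequality,
\[\|\eta\|_4\leq2\|\xi\|_8\,\big\|\|G\|+a\big\|_8\leq C\sigma a.\]
On the other hand,
\[\sigma\|\eta\|_2\geq\E(\xi\eta)=\E\big(\xi^2(\|G\|+a)\big)\geq a\sigma^2.\]
Thus $\|\eta\|_4\leq C\|\eta\|_2$, and \eqref{eq:moment} gives \eqref{eq:main}.

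(2). For $n\geq2$ take anticommuting real symmetric $N\times N$ matrices $U_1,\dots,U_n$ with $U_j^2=I$. The matrix $A=\sum_j\g_jU_j$ has trace zero and satisfies $A^2=\rho^2I$, where $\rho^2=\sum_j\g_j^2$. So its eigenvalues are $\rho$ and $-\rho$, with equal multiplicities. The centered Gaussian matrix
\[G=\frac1N\Big(\g I+\frac R{\sqrt n}A\Big)\]
therefore has trace norm $\max\{|\g|,R\rho/\sqrt n\}$, which is the variable \eqref{eq:max}. Letting $n\to\infty$ and then $R\to\infty$ proves the assertion.
\end{proof}

\end{document}
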